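# Cramér's theorem for asymptotically decoupled fields beyond local control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerf and Petit proved Cramér's theorem for the empirical means of a stationary field $\sigma$ on $\mathbb Z^d$ which is asymptotically decoupled from below and locally controlled. We replace local control by a weaker summability condition, *tempered control*, in which the bound on a site may grow as the conditioning event becomes rarer. We obtain the weak large deviation principle and, when the one-site law is separable, the identity $s=-p^*$ between entropy and pressure. For bounded decoupling gaps and regular decoupling rates, the condition is optimal: whenever it fails, some $\mathbb R^2$-valued field with the prescribed parameters, up to constants, satisfies no weak large deviation principle. Under a mild assumption on the decoupling rate, the condition $\mathbb E\exp(\|\sigma(0)\|^\beta)<\infty$ can replace local control if $\beta>d$, and cannot if $\beta=d$.

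## 1 Introduction

The subadditive method of Ruelle, Lanford and Bahadur–Zabell [BZ79] was extended by Pfister [Pfi02] to asymptotically decoupled measures. One paves a large box with small ones, separated by corridors. For unbounded fields, the sites in the corridors may carry most of the sum. Cerf and Petit [CP11] rule this out by assuming *local control*: a site is bounded with probability bounded below, whatever happens elsewhere. They deduce the weak large deviation principle (LDP), and they obtain $s=-p^*$ under a further hypothesis of *local convex tension*. In separable Fréchet spaces, Petit [Pet11, Theorem 5.3.1] obtains $s=-p^*$ without the latter hypothesis, still under local control. Later work treats independent variables in very general spaces [Pet19], and weaker forms of decoupling on finite alphabets [CJPS19], where no control is needed.

The present text determines how far local control can be relaxed. We allow a site to have size $t(u)$ given an event of probability $e^{-u}$, and we give a summability condition, involving $t$ and the decoupling rate, under which Cramér's theorem holds. Local control is the case of bounded $t$. We then construct counterexamples showing that, for bounded gaps and regular rates, the condition cannot be weakened.

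The proof iterates Pfister's partition over a sequence of scales and fills the corridors with Sierpiński carpets. Summing errors over scales goes back to approximate subadditivity [Ham62], which Bryc and Dembo [BD96] used for mixing sequences. The counterexamples are Gibbs measures with interactions at infinitely many scales; one of their terms is an area interaction in the manner of Widom and Rowlinson [WR70].

## 2 Setting

Sections 2.1 and 2.2 recall the framework of [CP11].

### 2.1 Configuration space

Let $X$ be a Hausdorff locally convex real vector space, with a $\sigma$-field $\mathcal F$ invariant under translations and dilations. Let $\mathcal C_0$ be a base of neighbourhoods of $0$, made of open convex symmetric measurable sets, and stable under finite intersections and nonzero dilations. Every $\lambda\in X^*$ is assumed measurable. The gauge $M_C$ of $C\in\mathcal C_0$ is a measurable seminorm, written $\|\cdot\|$ once $C$ is fixed.

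A *box* of side $n$ is a translate of $\Lambda(n)=[0,n)^d\cap\mathbb Z^d$. Distances are taken in the sup norm. For $\sigma\in X^{\mathbb Z^d}$, put $\mathfrak m_\Lambda=|\Lambda|^{-1}\sum_{z\in\Lambda}\sigma(z)$. For finite $S$, let $\mathcal F_S$ be generated by the $\mathfrak m_\Lambda$, for boxes $\Lambda\subset S$.

A *field* is a compatible, translation invariant family of probabilities on the $\mathcal F_\Lambda$, all denoted by $\mathbb P$. It is *carried by* a convex set $D$ if events with the same trace on $D^{\mathbb Z^d}$ have the same probability. We write $\mu_n$ for the law of $\mathfrak m_{\Lambda(n)}$.

### 2.2 Asymptotic decoupling

The field is *lower decoupled* if there are nonnegative functions $g(m)=o(m)$ and $c(m)=o(m^d)$ such that, for $A\in\mathcal F_{\Lambda(m)}$ and $A'\in\mathcal F_S$,
$$\operatorname{dist}(S,\Lambda(m))>g(m)\ \Longrightarrow\ \mathbb P(A\cap A')\ge e^{-c(m)}\mathbb P(A)\mathbb P(A').$$
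Integration over level sets extends this to nonnegative functions. We take the *gap* $g$ integer valued, and define the *decoupling rate*
$$\varepsilon(m)=\sup_{n\ge m}\Big(\frac{g(n)}n+\frac{c(n)}{n^d}\Big).$$

### 2.3 Tempered control

A function $t:[1,\infty)\to[1,\infty)$ is *moderate* if $t(u)$ is nondecreasing and $t(u)/u$ is nonincreasing. A moderate $t$ is a *control function* for $C\in\mathcal C_0$ if, for all $u\ge1$, all finite $S\not\ni0$ and all $A\in\mathcal F_S$,
$$\mathbb P(A)\ge e^{-u}\ \Longrightarrow\ \mathbb P\big(M_C(\sigma(0))\le t(u)\,\big|\,A\big)\ge e^{-t(u)}.$$
A *chain* is a sequence of positive integers with $m_{k+1}\ge2m_k$. A lower decoupled field has *tempered control* if:

**(TC)** for each $C\in\mathcal C_0$, there are a control function $t$, a chain $(m_k)$ and $\delta>0$ such that
$$\sum_k\Big(\varepsilon(m_k)+\frac{t(m_{k+1}^d)}{m_k^{1-\delta}}\Big)<\infty. \tag{1}$$
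If $g$ is bounded, $\delta=0$ is allowed.

The local control of [CP11] provides constant control functions. It implies (TC), since the chain can be taken arbitrarily sparse.

### 2.4 Separability

To identify the entropy, we shall assume:

**(SEP)** for each $C\in\mathcal C_0$, some countable union of translates of $C$ has full $\mu_1$-measure.

This is automatic in separable spaces and in weak topologies. It also follows from local convex tension, because a relatively compact set is covered by finitely many translates of $C$.

## 3 Cramér theory under tempered control

### 3.1 Entropy and pressure

The *entropy* is
$$s(x)=\inf_{C\in\mathcal C_0}\liminf_{n\to\infty}n^{-d}\log\mu_n(x+C),$$
and $\overline s$ is defined in the same way with $\limsup$. The *pressure* is $p=\limsup p_n$, where
$$p_n(\lambda)=n^{-d}\log\int e^{n^d\lambda}\,d\mu_n .$$
Put $p^*(x)=\sup_{\lambda\in X^*}(\lambda(x)-p(\lambda))$. Chebyshev's inequality gives $s\le\overline s\le-p^*$.

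A *weak LDP* consists of the lower bound for open sets and the upper bound for compact sets. The lower bound with rate $-s$ holds by definition.

### 3.2 Statement of the main results

**Theorem 3.2.1.** *Consider a lower decoupled field, carried by a convex set $D$ and satisfying* (TC).

- *We have $s=\overline s$. For every $K\in\mathcal F$ with $K\cap D$ relatively compact,*
$$\limsup_{n\to\infty} n^{-d}\log\mu_n(K)\le\sup_{\overline{K\cap D}}s .$$
*In particular, $(\mu_n)$ satisfies a weak LDP.*
- *On each half-line of $X^*$ starting at $0$, $p_n$ converges to $p$, except possibly at one point. There is no exception if the control functions are bounded.*
- *If* (SEP) *holds, then $s=-p^*$.*

This contains the main theorem of [CP11]. The next result is its converse for bounded gaps. We give $\mathbb R^2$ the sup norm.

**Theorem 3.2.2 (Optimality).** *Let $d\ge1$ and let $t$ be moderate. Let $\varepsilon:\mathbb N^*\to(0,1]$ decrease to $0$, with $m^{1-\gamma}\varepsilon(m)$ nondecreasing for some $\gamma\in(0,1)$. Suppose that no chain satisfies (1) with $\delta=0$. Then there is a stationary $\mathbb R^2$-valued field, lower decoupled with $g=1$ and $c(m)=O(\varepsilon(m)m^d)$, with control function $2t$ for the unit ball, such that $(\mu_n)$ satisfies no weak LDP.*

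For the last statement, we introduce a condition on the rate:

**(R)** $\displaystyle\sum_{m\ge2}\frac{\varepsilon(m)}{m\log m}<\infty$.

It holds, for instance, when $\varepsilon(m)=O((\log\log m)^{-2})$.

**Theorem 3.2.3 (Critical exponent).**

- *Suppose that a lower decoupled field satisfies* (R) *and that, for each $C\in\mathcal C_0$, there is $\beta>d$ with $\mathbb E\exp(M_C(\sigma(0))^\beta)<\infty$. Then* (TC) *holds.*
- *For each $d\ge1$, there is a stationary $\mathbb R^2$-valued field, lower decoupled with $g=1$, which satisfies* (R) *and $\mathbb E\exp(\|\sigma(0)\|^d)<\infty$, and such that $(\mu_n)$ satisfies no weak LDP.*

### 3.3 Examples of application

**Proposition 3.3.1.** *Condition (1) can be met in each of the following cases:*

(a) (R) *holds and $t(u)=O(u^\theta)$ with $\theta<1/d$;*

(b) *$g$ is bounded, $\sum_m\varepsilon(m)/m<\infty$ and $\int_1^\infty t(u)u^{-1-1/d}\,du<\infty$.*

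**Proof:** For (a), choose $a>1$ and $\delta>0$ with $a\theta d<1-\delta$, and take $m_k=\lceil\exp(a^k)\rceil$ for large $k$. The sum of $1/(m\log m)$ over $(m_{k-1},m_k]$ tends to $\log a$, so (R) gives $\sum\varepsilon(m_k)<\infty$. The other terms of (1) are bounded by a constant times a negative power of $m_k$. For (b), take $m_k=2^k$ and $\delta=0$. ∎

If $\mathbb E\exp(\|\sigma(0)\|^\beta)=M<\infty$, then
$$\mathbb P\big(\|\sigma(0)\|>(u+\log2M)^{1/\beta}\big)\le e^{-u}/2 .$$
So, for $\beta>d$, a multiple of $u^{1/\beta}$ is a control function. With (a), this proves the first point of Theorem 3.2.3.

For a simple example, let $(\chi_z)$ be i.i.d., real and unbounded, with $\mathbb E\exp(|\chi_0|^\beta)<\infty$ for some $\beta>d$. Let $(\chi'_z)$ be an independent real i.i.d. field with any law. Then $\sigma(z)=(\chi_z,\chi_{z+e_1},\chi'_z)$ satisfies (TC). It may have no moments, and it is not locally controlled.

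**Remark:** For $t(u)=u^\theta$ with $0<\theta\le1$, both requirements in (a) are necessary for (1). If $\theta\ge1/d$, the terms of (1) do not tend to $0$. If $\theta<1/d$, convergence forces $m_{k+1}\le m_k^{1/(\theta d)}$ for large $k$, and hence (R). By Theorem 3.2.2, neither requirement can be dropped.

## 4 Back to the hypotheses: gluing boxes

In Sections 4 and 5, the field is lower decoupled and satisfies (TC). Fix $C\in\mathcal C_0$, with its $t$, $(m_k)$ and $\delta$. Let $\tau_k$ be the $k$-th term of (1). Dropping initial terms, we assume $\varepsilon(m_1)\le1$. The letter $\kappa$ denotes constants independent of the scales.

For $0\le f\le1$, set
$$Y_S=\sum_{z\in S}\|\sigma(z)\|,\qquad I(f)=-\log\mathbb Ef,\qquad U_\Lambda(f)=|\Lambda|+I(f),$$
$$\Theta(l)=\max_{n\le l}\ n^{-d}\,U_{\Lambda(n)}\big(e^{-Y_{\Lambda(n)}}\big)\in[1,\infty).$$

### 4.1 Adapted partition of $\mathbb Z^d$

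We first fill the corridors of Pfister's partition.

**Lemma 4.1.1.** *For $l\ge m_1$, the corridor $\Lambda(l+g(l))\setminus\Lambda(l)$ contains disjoint boxes of side at most $l$ which cover all but $\kappa l^{d-1+\delta}$ of its sites. Each of them, of side $a$ say, is at distance more than $g(a)$ from the complement of the corridor and from the other boxes of side at least $a$.*

**Proof:** If $g$ is bounded, take no box. Otherwise, choose an integer $q\ge3$ with $q^\delta\ge2d$, and then $j_0$ such that $g((q-2)q^{j-1})\le q^{j-1}$ for $j>j_0$.

In a $q$-adic cube of side $q^j$ with $j>j_0$, select the central box of side $(q-2)q^{j-1}$. Repeat this in each of the remaining subcubes of side $q^{j-1}$, whose number is at most $2dq^{d-1}\le q^{d-1+\delta}$. At most $\kappa q^{j(d-1+\delta)}$ sites stay uncovered.

Apply this procedure in each maximal $q$-adic cube of the corridor. The distance requirements hold by construction. Maximal cubes of side $q^j$ lie within distance $q^{j+1}$ of the complement, so there are at most $\kappa(l/q^j)^{d-1}$ of them. Summing over $q^j\le g(l)\le l$ gives the result. ∎

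**Proposition 4.1.2.** *Let $l\ge m_1$ and let $N$ be a multiple of $l+g(l)$. Tile $\Lambda(N)$ with boxes of side $l+g(l)$, and place a box $\Lambda_i$ of side $l$ at the lowest corner of each. Let $S$ be the set of remaining sites. If $0\le f_i\le1$ is $\mathcal F_{\Lambda_i}$-measurable, then*
$$U_{\Lambda(N)}\Big(e^{-Y_S}\prod_if_i\Big)\le e^{\kappa l^{\delta-1}t(N^d)}\Big(\sum_iU_{\Lambda_i}(f_i)+\kappa\,\Theta(l)\varepsilon(l)N^d\Big).$$

**Proof:** We have $|S|\le d\varepsilon(l)N^d$. Decoupling gives $I(\prod f_i)\le\sum I(f_i)+\varepsilon(l)N^d$. Multiply successively by $e^{-Y_Q}$, where $Q$ runs through the boxes of Lemma 4.1.1 in all the corridors, by decreasing size. By decoupling, each factor increases $I$ by at most $(\varepsilon(1)+\Theta(l))|Q|$. At this stage, $U_{\Lambda(N)}$ is bounded by the last parenthesis in the statement, and at most $\kappa l^{\delta-1}N^d$ sites remain.

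Let $f$ be the current product, $z$ a remaining site, and $u=U_{\Lambda(N)}(f)$, which we may assume finite. For each $v\in(0,1)$, the definition of $t$ gives
$$\mathbb E\big(1_{f>v}\,e^{-\|\sigma(z)\|}\big)\ge e^{-2t(u)}\big(\mathbb P(f>v)-e^{-u}\big).$$
Integrate in $v$. Since $e^{-u}\le e^{-1}\mathbb Ef$ and $t\ge1$, we get
$$I(fe^{-\|\sigma(z)\|})\le I(f)+3t(u).$$
Moreover $t(u)\le u\,t(N^d)/N^d$, because $u\ge N^d$. So each remaining site multiplies $U_{\Lambda(N)}$ by at most $1+3t(N^d)/N^d$. ∎

### 4.2 Iteration over the scales

**Proposition 4.2.1 (Gluing).** *The function $\Theta$ is bounded. Moreover, let $\eta\in(0,1)$. For all large $m$, and all $n$ large enough in terms of $m$, there are disjoint boxes $\Lambda_i\subset\Lambda(n)$ of side $m$ with the following properties. The set $S_0=\Lambda(n)\setminus\bigcup\Lambda_i$ has at most $\eta n^d$ sites. For all $a\ge0$ and all $A_i\in\mathcal F_{\Lambda_i}$ with $\prod\mathbb P(A_i)\ge e^{-an^d}$,*
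$$\mathbb P\Big(\bigcap_iA_i\cap\big\{Y_{S_0}\le\eta(1+a)n^d\big\}\Big)\ge e^{-(a+\eta(1+a))n^d}.$$

**Proof:** Let $m_k\le m<m_{k+1}$ and $n\ge m$. Put $l_k=m$. As long as $l_j<n$, let $l_{j+1}$ be the least multiple of $l_j+g(l_j)$ which is at least $\min(m_{j+1},n)$. By induction, as long as $l_j<n$,
$$m_j\le l_j\le m_{j+1},\qquad l_{j+1}\le2\min(m_{j+1},n).$$
In particular $t(l_{j+1}^d)\le2^dt(m_{j+1}^d)$, and the construction stops at some $N\in[n,2n]$.

Nesting the partitions of Proposition 4.1.2 gives boxes $\Lambda_i$ of side $m$ in $\Lambda(N)$, with complement $S$. Apply that proposition in every box of every generation. This gives
$$U_{\Lambda(N)}\Big(e^{-Y_S}\prod f_i\Big)\le e^{\kappa\sum_{j\ge k}\tau_j}\Big(\sum_iU_{\Lambda_i}(f_i)+\kappa N^d\sum_{j\ge k}\tau_j\,\Theta\big(\min(m_{j+1},n)\big)\Big). \tag{2}$$

First take $m=m_1$ and $f_i=e^{-Y_{\Lambda_i}}$. Since $U_\Lambda(e^{-Y_\Lambda})$ increases with $\Lambda$, we obtain, for any $j_0$,
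$$\Theta(n)\le\kappa\,\Theta(m_{j_0})+\kappa\,\Theta(n)\sum_{j\ge j_0}\tau_j ,$$
with $\kappa$ independent of $j_0$ and $n$. Taking $j_0$ large shows that $\Theta$ is bounded.

For $m$ large, (2) now yields
$$|S|+I\Big(e^{-Y_S}\prod f_i\Big)\le\Big(1+\frac\eta4\Big)\sum_iI(f_i)+\frac\eta4n^d .$$
We use this construction for the set $(\eta/4)C$, that is, with $Y'=4Y/\eta$ in place of $Y$. Retain the boxes contained in $\Lambda(n)$. Those cut by its boundary have total volume $O(mn^{d-1})$. So the choice $f_i=1$ gives the bound on $|S_0|$.

Next take $f_i=1_{A_i}$ on the retained boxes, $f_i=e^{-Y'_{\Lambda_i}}$ on the cut boxes, and $f_i=1$ on the others. For $n$ large, independently of $a$ and of the $A_i$,
$$\mathbb E\big(1_{\bigcap A_i}\,e^{-Y'_{S_0}}\big)\ge e^{-(a+\eta(1+a)/2)n^d}.$$
The event $\{Y'_{S_0}>4(1+a)n^d\}$ contributes at most half of this lower bound. The result follows for large $n$. ∎

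## 5 Proof of Theorem 3.2.1

### 5.1 Entropy

For fixed $C$, say that $(y,r,a)\in X\times(0,\infty)\times[0,\infty)$ is *attained at scale $n$* if $\mu_n(y+rC)\ge e^{-an^d}$.

**Lemma 5.1.1 (Subadditive lemma).** *Suppose that finitely many triples $(y_j,r_j,a_j)$ are simultaneously attained at infinitely many scales. Let $(y,r,a)$ be a convex combination of them, and let $\eta'>0$. Then $(y,r+\eta',a+\eta')$ is attained at all large scales.*

**Proof:** Apply Proposition 4.2.1 at one of the given scales $m$. Distribute the boxes among the indices $j$ according to the convex weights, up to rounding. Require $\mathfrak m_{\Lambda_i}\in y_j+r_jC$ on the boxes of index $j$. For large $n$, the product of the probabilities is at least $e^{-(a+\eta)n^d}$. On the resulting event,
$$\|\mathfrak m_{\Lambda(n)}-y\|\le r+\eta\big(2+a+\max_j\|y_j\|\big)+o(1).$$
It remains to choose $\eta$ small. ∎

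If $\overline s(x)>-a$, then for every $C$ the triple $(x,1/2,a)$ is attained at infinitely many scales. The lemma gives $s(x)\ge-a$. Thus $s=\overline s$.

Now let $v>\sup_{\overline{K\cap D}}s$. Cover $\overline{K\cap D}$ by finitely many sets $x+C$, each with $\limsup n^{-d}\log\mu_n(x+C)<v$. As the field is carried by $D$, the sum of their measures bounds $\mu_n(K)$. This proves the first point.

### 5.2 Pressure

**Lemma 5.2.1.** *Let $\lambda\in X^*$, $v\in\mathbb R$ and $\kappa>0$. Suppose that, for each $\eta\in(0,1)$ and all large $m$, the following holds for all $a\ge0$ and $b\ge v$:*
$$\mu_m(\lambda\ge b)>e^{-am^d}\ \Longrightarrow\ (1-\eta)(b-v)\le a+\kappa\eta(1+a). \tag{3}$$
*Then $p(\vartheta\lambda)\le\vartheta v$ for all $\vartheta\in(0,1)$.*

**Proof:** Let $\eta'>0$ satisfy $\vartheta(1+\eta')<1$. If $\eta$ is small, the conclusion of (3) is false for $b=v+a+\eta'(1+a)$, whatever $a\ge0$. So, for large $m$, the variable $m^d(\lambda-v-\eta')/(1+\eta')$ is stochastically dominated under $\mu_m$ by a standard exponential variable. Hence
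$$\int e^{\vartheta m^d\lambda}\,d\mu_m\le\frac{e^{\vartheta(v+\eta')m^d}}{1-\vartheta(1+\eta')}.$$
Let $m\to\infty$, then $\eta'\to0$. ∎

Fix $\lambda$, and $C$ such that $|\lambda|\le\|\cdot\|$. Put $v=\liminf p_n(\lambda)$. Since $\Theta$ is bounded, $v>-\infty$.

Suppose that $v<\infty$ and that the premise of (3) holds. Proposition 4.2.1, with $A_i=\{\lambda(\mathfrak m_{\Lambda_i})\ge b\}$, gives for large $n$
$$p_n(\lambda)-v\ge(1-\eta)(b-v)-a-(2+|v|)\eta(1+a).$$
Taking the lower limit proves (3). Therefore, whether or not $v$ is finite,
$$p(\vartheta\lambda)\le\vartheta\liminf_n p_n(\lambda)\qquad(0<\vartheta<1).$$
So $p_n(\lambda)$ converges whenever $p(\vartheta\lambda)\to p(\lambda)$ as $\vartheta\uparrow1$. On a half-line, the convex function $p$ has this property except possibly at the endpoint of its domain.

If $t$ is bounded by $T$, we argue as in [CP11]. Pave $\Lambda(n)$ with boxes of side $m$ and spacing $m+g(m)$, covering a proportion $\phi$ of the sites. Decoupling and control give
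$$p_n(\lambda)\ge\phi\,\big(p_m(\lambda)-\varepsilon(m)\big)-2T(1-\phi).$$
Take the lower limit in $n$, then the upper limit in $m$. This completes the second point.

### 5.3 Pressure and entropy

Assume (SEP). Since $0\le p^*\le-s$, it suffices to show that $s(x)<-\alpha<0$ implies $p^*(x)\ge\alpha$. Choose $C$ with $\liminf n^{-d}\log\mu_n(x+C)<-\alpha$, and define
$$\psi(y)=\inf\{a+\alpha r\ ;\ (y,r,a)\text{ is attained at all large scales}\}.$$

The function $\psi$ is nonnegative, and $\psi(y')\le\psi(y)+\alpha\|y-y'\|$. It is finite: with $r=1+\sup\Theta$, the definition of $\Theta$ shows that $(0,r,r)$ is attained at every scale. It is convex by Lemma 5.1.1. Finally $\psi(x)\ge\alpha$, because $r\le1$ forces $a>\alpha$ at $y=x$.

By the Hahn–Banach theorem, there is $\lambda\in X^*$ with $|\lambda|\le\alpha\|\cdot\|$ and
$$\lambda-v\le\psi,\qquad\text{where }v=\lambda(x)-\alpha.$$

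Let us check (3). Suppose that $b\ge v$ and $\mu_m(\lambda\ge b)>e^{-am^d}$. By (SEP) and convexity, $\mu_m$ gives full measure to countably many translates of $\eta C$. So there are finitely many points $y_j$, with $\lambda(y_j)\ge b-\alpha\eta$, such that $A=\bigcup_j(y_j+\eta C)$ satisfies $\mu_m(A)\ge e^{-am^d}$.

Apply Proposition 4.2.1 to the events $\{\mathfrak m_{\Lambda_i}\in A\}$. On the resulting event, $\mathfrak m_{\Lambda(n)}$ is within distance $\eta(2+a)$ of the compact set
$$\Pi=\big\{\phi y\ ;\ \phi\in[1-\eta,1],\ y\in\operatorname{conv}(y_j)\big\},$$
which does not depend on $n$. Cover $\Pi$ by finitely many sets $y+\eta C$ with $y\in\Pi$. For one of these points $y$, the triple
$$\big(y,\ 3\eta(1+a),\ a+2\eta(1+a)\big)$$
is attained at infinitely many scales. By Lemma 5.1.1,
$$(1-\eta)(b-v)-(\alpha+|v|)\eta\le\lambda(y)-v\le\psi(y)\le a+(2+3\alpha)\eta(1+a).$$
This is (3). Lemma 5.2.1 gives $p^*(x)\ge\vartheta\lambda(x)-p(\vartheta\lambda)\ge\vartheta\alpha$ for all $\vartheta\in(0,1)$. ∎

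## 6 Proof of optimality

We construct a field of rare *particles* and of *marks* of various levels. A dense cloud of particles must, at each level, either contain enough marks or pay a penalty. Marks are expensive away from such clouds and subsidised inside them. The subsidy is what preserves lower decoupling.

### 6.1 The model

The data are $\gamma\in(0,1)$, powers of two $\ell_k,n_k$, and real numbers $\alpha_k,J_k$, for $k\ge1$, such that
$$4\le2\ell_k\le n_k\le\ell_{k+1},\qquad0<\alpha_k\le1,\qquad\ell_k^{\gamma-1}\le J_k\le2,\qquad\sum_kJ_k<\infty.$$
Level $k$ is *short* if $n_k=2\ell_k$, and *long* otherwise. We first work with the levels $k\le k_*$, on the discrete torus of side $100n_{k_*}$. No constant $\kappa$ will depend on $k_*$.

A configuration $\omega$ consists of a set $\zeta$ of particles and of a set of levels $\xi_e(z)$ for each site $z$ and each direction $e\in\{\pm e_1,\dots,\pm e_d\}$. Put
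$$M_{k,e}=\{z\,;\,k\in\xi_e(z)\},\qquad M_k=\bigcup_eM_{k,e},\qquad K(z)=\max\{k\,;\,z\in M_k\},$$
with $\max\emptyset=0$.

Let $r_k=\ell_k^{-d-2}$, $\rho_k=r_1\cdots r_k$ and $\rho_0=1$. Since $\ell_k\ge2^k$, we have $-\log\rho_k\le\kappa\log^2\ell_k$. The a priori weight is
$$\pi(\omega)=\varpi^{|\zeta|}\prod_{z,e}w(\xi_e(z)),\qquad w(\Xi)=\rho_{\max\Xi}\prod_{k\in\Xi}r_k,$$
where $\varpi>0$ is a small constant. Removing $k$ from $\Xi$ multiplies $w$ by at least $1/r_k$. Adding $k$ multiplies it by at least $r_k\rho_k$. Also $\sum_\Xi w(\Xi)\le\prod_k(1+r_k)\le2$.

A mark $y\in M_{k,e}$ *shields* at level $k$ the sites $y+je$ for $-2\ell_k\le j\le3\ell_k$. Let $E_k$ be the set of particles not shielded at level $k$. Let $N(x,r)$ be the number of particles within distance $r$ of $x$. With $\varphi(u)=\min(1,\max(0,u))$, put
$$a_k(x)=\varphi\big(2-6N(x,11n_k)/n_k^d\big),\qquad b_k(x)=\varphi\big(6N(x,7n_k)/n_k^d-2\big).$$
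Writing $T_{k,e}=\{y+je\,;\,y\in M_{k,e},\ 0\le j<\ell_k\}$, define
$$H_k=J_k\sum_{x:\ \operatorname{dist}(x,M_k)\le\ell_k}a_k(x)\ -\ J_k\sum_e\sum_{x\in T_{k,e}}b_k(x),$$
$$V_k=\alpha_k\sum_{R\text{ box of side }n_k}\Big(\frac{|E_k\cap R|}{n_k^d}-\frac12\Big)_+ .$$
We call the two sums in $H_k$ the *cost* and the *subsidy*, and $V_k$ the *penalty*. Let $H=\sum H_k$, $V=\sum V_k$ and $W=\pi e^{-H-V}$. Let $P$ be the probability proportional to $W$.

### 6.2 Local estimates

Adding or removing a particle changes $H_k$ by at most $\kappa J_k$, and removing one does not increase $V$. So, given all the other variables, a site holds a particle with probability at most $\kappa\varpi$. A union bound over subsets allows us to fix $\varpi$ so that, for every set $S$ of at most $(41n_k)^d$ sites,
$$P\big(|\zeta\cap S|>n_k^d/12\ \big|\ \text{all variables except }\zeta\cap S\big)\le e^{-2n_k^d}. \tag{4}$$

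Say that level $k$ is *calm* if $N(0,20n_k)\le n_k^d/6$. In that case, within distance $9n_k$ of $0$, we have $a_k=1$ and $b_k=0$, and no box there contributes to $V_k$. Deleting marks of level $k$ within distance $3\ell_k$ of $0$ then increases neither $H$ nor $V$. Hence, when $k$ is calm and $|z|\le3\ell_k$,
$$P\big(k\in\xi_e(z)\ \big|\ \text{all variables except }\xi_e(z)\big)\le r_k. \tag{5}$$

**Lemma 6.2.1.** *For every $k$, and every event $A$ not depending on the site $0$,*
$$P(A\cap\{K(0)<k\})\ge\tfrac12\big(P(A)-\tfrac12e^{-n_k^d}\big),\qquad P(0\in M_k)\le\kappa e^{-J_k\ell_k^d}.$$

**Proof:** By (4), all levels $i\ge k$ are calm outside an event of probability at most $\frac12e^{-n_k^d}$. The first bound follows from (5), since $2d\sum_ir_i\le1/2$.

If $k$ is calm and $0\in M_k$, delete all marks of level $k$ within distance $2\ell_k$ of $0$. This lowers $H+V$ by at least $J_k\ell_k^d$. The a priori weights of the preimages of a configuration add up to at most $(1+r_k)^{2d(5\ell_k)^d}\le\kappa$ times its own. With (4), this gives the second bound. ∎

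The one-site state space is countable, and the second bound gives tightness. Along a subsequence $k_*\to\infty$, the laws $P$ therefore converge to a stationary law on $\mathbb Z^d$, in total variation on every finite set. We also denote it by $P$. Our estimates on events depending on finitely many sites are proved on the torus and pass to this limit.

### 6.3 Asymptotic decoupling

Let $B=\Lambda(m)$, let $B^+$ be the set of sites within distance $1$ of $B$, and let $F=B^+\setminus B$. Put
$$c(m)=\kappa m^{d-1}\Big(\log^2(2m)+\sum_kJ_k\min(m,n_k)+\sum_{k\text{ long},\ \ell_k\le m}\alpha_k\min(m,n_k)\Big). \tag{6}$$
This is always $O(m^d)$. Let $Z_0(A)$ be the total weight $W$ of the configurations of $A$ which are empty outside $B^+$.

**Proposition 6.3.1.** *For a suitable constant in (6), and $k_*$ large in terms of $m$, the following holds. If $A$ depends only on $B$, and $A'$ only on the complement of $B^+$, then*
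$$P(A\cap A')\ge e^{-c(m)}P(A)P(A'),\qquad e^{-\kappa m^d}Z_0(A)\le P(A)\le e^{\kappa m^d}Z_0(A).$$

**Proof:** Fix a large constant $\kappa_1$. Call level $k$ *high* if $\ell_k>\kappa_1m$. The other levels $1,\dots,k_1$ are *low*.

Let $\mathcal G$ be the event that, for each high $k$, the complement of $B^+$ contains at most $n_k^d/12$ particles within distance $20n_k$ of $0$, and no mark of level $k$ within distance $3\ell_k$ of $0$. On $\mathcal G$, all high levels are calm, whatever the configuration in $B^+$. By (4) and (5), $\mathcal G$ has conditional probability at least $1/2$ given that configuration.

We now exchange the contents of $B$ between $\omega^1\in\mathcal G$ and an arbitrary $\omega^2$.

*Step 1: the exchange.* Let $\omega'$ agree with $\omega^1$ outside $B^+$, and with $\omega^2$ on $B$, except that the high marks in $B$ are erased. Let $\tilde\omega$ agree with $\omega^2$ outside $B^+$ and with $\omega^1$ on $B$. In both, $F$ carries no particle, and carries every low level in every direction. The only other marks on $F$ are the following high marks of $\tilde\omega$.

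A high level $k$ is *active* if $N(0,9n_k)>n_k^d/3$ in $\tilde\omega$, and *critical* if $N(0,5n_k)>n_k^d/2$ in $\tilde\omega$. Critical levels are active. Within distance $2n_k$ of $0$, we have in $\tilde\omega$
$$b_k=0\text{ if $k$ is not active},\qquad a_k=0\text{ if $k$ is active},\qquad b_k=1\text{ if $k$ is critical}. \tag{7}$$

For each direction $e$ and each line $L$ parallel to $e$ which meets $B^+$, let $y(L,e)\in F$ be the last site of $L\cap B^+$ in direction $e$. In $\tilde\omega$, we *transport* to $\xi_e(y(L,e))$ each active level that belongs, in $\omega^2$, to some $\xi_e(z)$ with $z\in L\cap B^+$.

Finally, $\omega$ is obtained from $\tilde\omega$ by *repairs*. For each critical $k$ and each pair $(L,e)$, we add $k$ to $\xi_e(y(L,e))$ if $M_{k,e}\cap L$ has no point at distance less than $\ell_k$ from $y(L,e)$.

*Step 2: a priori weights.* We claim that, summing over the pairs with a given image $(\tilde\omega,\omega')$,
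$$\sum\pi(\omega^1)\pi(\omega^2)\le e^{\kappa m^{d-1}\log^2(2m)}\,\pi(\tilde\omega)\pi(\omega'). \tag{8}$$

The image determines the pair, except on $F$ and except for the high marks of $\omega^2$ in $B$. Summing over $\omega^1$ on $F$, and over the particles and low marks of $\omega^2$ on $F$, costs a factor $\kappa^{|F|}$. The low marks placed on $F$ cost a factor $\rho_{k_1}^{-8d|F|}$.

For a nonempty set $\Xi$ of high levels, put $\tilde w(\Xi)=w(\Xi)/\rho_{k_1}$, and let $\tilde w(\emptyset)=1$. If $\Xi'$ consists of low levels, then $w(\Xi'\cup\Xi)\le w(\Xi')\tilde w(\Xi)$, with equality when $\Xi'=\{1,\dots,k_1\}$. So it suffices to prove, for each $(L,e)$ with transported set $\Xi$, that
$$\sum\ \prod_{z\in L\cap B^+}\tilde w(\Xi_z)\le\kappa m\,\tilde w(\Xi),$$
where the sum runs over the families of sets of high levels whose union contains $\Xi$.

The sum of $\rho_{\max\Xi_z}/\rho_{k_1}$ over nonempty $\Xi_z$ is at most $\sum_{k>k_1}2^kr_k\le1/m$. This settles the case $\Xi=\emptyset$. Otherwise, choose a site $z_0$ with $\max\Xi\in\Xi_{z_0}$, in $m+2$ ways. Then $\rho_{\max\Xi_{z_0}}\le\rho_{\max\Xi}$. With the other sets fixed, the sum over $\Xi_{z_0}$ of $\prod_z\prod_{k\in\Xi_z}r_k$ is at most $2\prod_{k\in\Xi}r_k$. Summing the remaining factors over the other sets gives at most $(1+1/m)^{m+1}$. This proves (8).

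*Step 3: cost and subsidy.* We claim that
$$H_k(\tilde\omega)+H_k(\omega')\le H_k(\omega^1)+H_k(\omega^2)+\kappa J_km^{d-1}\min(m,n_k). \tag{9}$$

Let $k$ be low. If $n_k\le m$, the terms indexed by sites at distance more than $11n_k$ from $F$ cancel, and $O(n_km^{d-1})$ terms remain. If $n_k>m$, any change inside $B^+$ alters $H_k$ by $O(J_km^d)$, since $\ell_k\le\kappa_1m$.

Let $k$ be high, and let $\Delta$ be the set of sites within distance $\ell_k$ of $M_k(\omega^1)\cap B$. Since $\omega^1\in\mathcal G$, erasing its marks of level $k$ in $B^+$ lowers $H_k$ by at least $J_k|\Delta|$. Changing the particles next gives
$$H_k(\omega')\le H_k(\omega^1)-J_k|\Delta|+\kappa J_km^d .$$

To go from $\omega^2$ to $\tilde\omega$, first change the particles, which alters $H_k$ by $O(J_km^d)$. Then use (7). If $k$ is not active, erasing the marks in $B^+$ does not increase $H_k$. If $k$ is active, transporting them leaves the cost unchanged, and $T_{k,e}$ loses only sites of $B^+$. Finally, adding the marks of $\omega^1$ in $B$ increases $H_k$ by at most $J_k|\Delta|$. This proves (9).

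*Step 4: penalty.* Let $k$ be low. The marks on $F$ shield every site joined to $F$ by an axis-parallel segment of length at most $3\ell_k$. Hence a particle unshielded in $\omega$ or $\omega'$ was unshielded in the configuration it comes from.

For boxes $R\subset B$, compare $\omega$ with $\omega^1$, and $\omega'$ with $\omega^2$. For the other boxes, compare $\omega$ with $\omega^2$, and $\omega'$ with $\omega^1$. The only additional unshielded particles lie in
$$D_k=\{z\in B\ ;\ 3\ell_k<\operatorname{dist}(z,F)<n_k\}.$$
Each site belongs to $n_k^d$ boxes, so
$$V_k(\omega)+V_k(\omega')\le V_k(\omega^1)+V_k(\omega^2)+2\alpha_k|D_k|.$$
The set $D_k$ is empty if $k$ is short or $\ell_k>m$. It always has at most $2dm^{d-1}\min(m,n_k)$ sites.

Let $k$ be high. Changes in $B^+$ affect only boxes lying within distance $5n_k$ of $0$. Thus $V_k(\omega')\le V_k(\omega^1)$ by calmness, and $V_k(\omega)\le V_k(\omega^2)$ if $k$ is not critical.

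If $k$ is critical, then after the repairs every site within distance $2\ell_k$ of $B^+$, on an axis-parallel line meeting $B^+$, is shielded. Any other site which was shielded in $\omega^2$ by a mark of $B^+$ lies ahead of that mark, so the transported mark still shields it. Hence $E_k(\omega)\subset E_k(\omega^2)$, and again $V_k(\omega)\le V_k(\omega^2)$.

*Step 5: conclusion.* By (7), each repair at level $k$ leaves the cost unchanged and raises the subsidy by $J_k\ell_k\ge\ell_k^\gamma$. It multiplies $\pi e^{-H}$ by at least $r_k\rho_k\exp(\ell_k^\gamma)\ge\ell_k$, for $\kappa_1$ large. So the sum of $\pi e^{-H}$ over the $\tilde\omega$ leading to a given $\omega$ is at most
$$\prod_k(1+1/\ell_k)^{2d(m+2)^{d-1}}\le e^{\kappa m^{d-1}}$$
times its value at $\omega$. Combining this with Steps 2 to 4, and summing over the pairs with a given image $(\omega,\omega')$, we get
$$\sum W(\omega^1)W(\omega^2)\le\tfrac12e^{c(m)}\,W(\omega)W(\omega'). \tag{10}$$

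If $\omega^1\in A\cap\mathcal G$ and $\omega^2\in A'$, then $\omega\in A\cap A'$. Summing (10) proves the first inequality.

Let $\mathcal E\subset\mathcal G$ be the event that the configuration is empty outside $B^+$. The first inequality gives $P(A)\le e^{c(m)}P(A|\mathcal E)$. If $\omega^1\in A\cap\mathcal E$, then $\omega\in A$ and $\omega'\in\mathcal E$, so (10) also gives $P(A|\mathcal E)\le e^{c(m)}P(A)$.

On $\mathcal E$ we have $H\ge-\kappa m^d$, because $H\ge0$ once the particles are removed. Therefore the total weight of $\mathcal E$ lies between $1$ and $e^{\kappa m^d}$, and the remaining inequalities follow. ∎

### 6.4 Failure of the weak LDP

**Proposition 6.4.1.** *Let $0=h_0\le h_1\le h_2\le\cdots$ satisfy $h_k\le\ell_k$ and*
$$\sum_k\min(\alpha_k,h_k/\ell_k)=\infty. \tag{11}$$
*There are signs $\iota_k=\pm1$ such that the empirical means of $\sigma(z)=\big(1_\zeta(z),\ \iota_{K(z)}h_{K(z)}\big)$ satisfy no weak LDP.*

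**Proof:** Let $A_{m,v}$ be the event that $B=\Lambda(m)$ contains more than $\frac34m^d$ particles and that $\sum_{z\in B}h_{K(z)}\le vm^d$. We first show that, for every $v$,
$$m^{-d}\log P(A_{m,v})\longrightarrow-\infty. \tag{12}$$

Fix $l$, take $m$ large, and consider a configuration of $A_{m,v}$ which is empty outside $B^+$. Let $\mathcal I$ be the set of $k\le l$ with $|M_k\cap B|\ge m^d/(100d\ell_k)$. Let $k^-$ be the predecessor of $k$ in $\mathcal I\cup\{0\}$. Since the $\ell_k$ at least double,
$$vm^d\ge\sum_{k\in\mathcal I}(h_k-h_{k^-})|M_k\cap B|\ge\frac{m^d}{200d}\sum_{k\in\mathcal I}\frac{h_k}{\ell_k}.$$

A site of $M_k$ shields at most $7d\ell_k$ sites, and $|F|=o(m^d)$. So if $k\le l$ is not in $\mathcal I$, then $|E_k\cap B|\ge\frac23m^d$. Summing over the boxes which meet $B$ gives
$$V_k\ge\alpha_k\big(\tfrac23m^d-\tfrac12(m+n_k)^d\big)\ge\alpha_km^d/10 .$$
Consequently,
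$$V\ge\frac{m^d}{10}\Big(\sum_{k\le l}\min(\alpha_k,h_k/\ell_k)-200dv\Big).$$
The sum of $\pi e^{-H}$ over these configurations is at most $e^{\kappa m^d}$. Proposition 6.3.1 and (11) give (12).

Next, we choose levels $K_1<K_2<\cdots$ and scales $N_j\ge j$ inductively. Given $K_j$, use (12) to choose $N_j$ such that
$$P\big(A_{N_j,\,2+2h_{K_j}}\big)\le e^{-jN_j^d}.$$
Then take $K_{j+1}$ so large that $N_j^d\,P(K(0)\ge K_{j+1})\le e^{-jN_j^d}$. Since $\sum h_k/\ell_k=\infty$, we may also require, for all $j$,
$$h_{K_j}\ge\sqrt{\ell_{K_j}},\qquad\sum_{k<K_j}h_k/\ell_k\ge4j.$$
Put $\iota_k=-1$ if $k$ is one of the $K_j$, and $\iota_k=1$ otherwise.

Let $O=\{x\in\mathbb R^2\,;\,x_1>3/4,\ x_2<2\}$. If $K(z)<K_{j+1}$, the second coordinate of $\sigma(z)$ is at least $h_{K(z)}-2h_{K_j}$. Hence $\mu_{N_j}(O)\le2e^{-jN_j^d}$, and
$$\liminf_{n\to\infty}n^{-d}\log\mu_n(O)=-\infty. \tag{13}$$

Now let $m=\ell_{K_j}$, with $j$ large. Consider the configuration which is empty outside $B$, has a particle at each $z\in B$, and has as its only marks
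$$\xi_{e_1}(z)=\{k<K_j\ ;\ \ell_k\text{ divides }z_1\},\qquad z\in B.$$
For $1\le k<K_j$, the proportion of sites of $B$ with $K(z)=k$ lies between $1/(2\ell_k)$ and $1/\ell_k$. So the sum $\Sigma$ of the second coordinates satisfies
$$0\le m^d\Big(\frac12\sum_{k<K_j}\frac{h_k}{\ell_k}-2j\Big)\le\Sigma\le m^d\log_2m .$$
Add a mark of level $K_j$ at $\lfloor\Sigma/h_{K_j}\rfloor\le m^{d-1/2}\log_2m$ sites of $B$ with $z_1$ odd. The empirical mean now lies in $\{1\}\times[0,1]$.

This configuration has $V=0$: every particle is shielded at the levels $k<K_j$, and $m^d\le n_k^d/2$ at the other levels. It has $H\le(3m)^d\sum J_k$. Finally,
$$-\log\pi\le\kappa m^d\Big(1+\sum_k\frac{\log^2\ell_k}{\ell_k}+\frac{\log^3m}{\sqrt m}\Big)=O(m^d).$$
Proposition 6.3.1 gives
$$\limsup_{n\to\infty}n^{-d}\log\mu_n\big(\{1\}\times[0,1]\big)>-\infty. \tag{14}$$
By (13), the rate function of any weak LDP would be infinite on $O$. The upper bound for the compact set $\{1\}\times[0,1]\subset O$ would then contradict (14). ∎

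### 6.5 Choice of the parameters

**Proof of Theorem 3.2.2:** The function $t$ is unbounded, since otherwise a sparse chain would satisfy (1). Let $m_1=2$. Let $m_{k+1}$ be the least power of two with $m_{k+1}\ge2m_k$ and $t(m_{k+1}^d)\ge m_k\varepsilon(m_k)$. Put
$$\ell_k=m_k,\qquad n_k=m_{k+1},\qquad J_k=\ell_k^{\gamma-1},\qquad h_k=\min\big(\ell_k,t(n_k^d)\big).$$
Take $\alpha_k=1$ for short levels and $\alpha_k=\varepsilon(n_k)$ for long ones.

Let us check (11). We always have $\min(\alpha_k,h_k/\ell_k)\ge\varepsilon(m_{k+1})$, which suffices if $\sum\varepsilon(m_k)=\infty$. Otherwise, the failure of (1) gives $\sum t(n_k^d)/\ell_k=\infty$. For a long level, minimality gives $t(n_k^d)\le2^d\ell_k\varepsilon(\ell_k)$. So the divergence comes from the short levels, and (11) holds again.

Discard the long levels with $\alpha_k<J_k$, and renumber. This preserves (11), since $\sum J_k<\infty$. Proposition 6.4.1 then provides a field with no weak LDP.

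We now bound $c(m)/m^d$ using (6). The logarithmic term, the short levels and the levels with $\ell_k>m$ contribute $O(m^{\gamma-1})=O(\varepsilon(m))$. For the other levels, $J_k\le\alpha_k=\varepsilon(n_k)$. At most one of them has $n_k>m$, and it contributes $O(\varepsilon(m))$. The rest satisfy
$$\varepsilon(n_k)\,n_k/m\le\varepsilon(m)\,(n_k/m)^\gamma,$$
so their sum is also $O(\varepsilon(m))$.

Finally, given $u\ge1$, let $k$ be least with $n_k^d\ge u$. On $\{K(0)<k\}$ we have $\|\sigma(0)\|\le t(u)$. By Lemma 6.2.1, this event has conditional probability at least $1/4$, given any event of probability at least $e^{-u}$ depending on finitely many other sites. Thus $2t$ is a control function. ∎

**End of the proof of Theorem 3.2.3:** For $d\ge2$, take
$$\gamma=\tfrac12,\qquad\ell_k=2^k,\qquad n_k=2^{k+1},\qquad\alpha_k=1,\qquad J_k=2k^{-3/2},\qquad h_k=2^k/k.$$
Condition (11) holds. Formula (6) gives $\varepsilon(m)=O((\log m)^{-1/2})$, hence (R). By Lemma 6.2.1,
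$$\mathbb E\exp(\|\sigma(0)\|^d)\le e+\kappa\sum_k\exp\big(2^{kd}(k^{-d}-2k^{-3/2})\big)<\infty.$$

For $d=1$, the familiar device of a coboundary suffices. Let $(\chi_z)$ be i.i.d., equal to $j!$ with probability $e^{-2\cdot j!}$ for $j\ge1$, and to $0$ otherwise. The field $\sigma(z)=\chi_{z+1}-\chi_z\in\mathbb R\subset\mathbb R^2$ is lower decoupled with $g=1$ and $c=0$, and $\mathbb Ee^{|\sigma(0)|}<\infty$.

For $n=j!$, we have $\mu_n(\{1\})\ge\mathbb P(\chi_0=0)e^{-2n}$. On the other hand, $|\chi_n-\chi_0|$ is always at most $j!$ or at least $j\cdot j!$. So $\mu_n((1/2,2))=0$ for $n=\lfloor\sqrt j\rfloor\,j!$ with $j\ge4$. No weak LDP can hold. ∎

## 7 Complements

### 7.1 The role of separability

Hypothesis (SEP) cannot be omitted from Theorem 3.2.1. For an earlier example with $s\ne-p^*$, see [Pet19, Section 5].

Let $X=\ell^2(\Gamma)$ with $\Gamma$ uncountable, and let $\mathcal F$ be generated by the balls and the continuous linear forms. Give $\Gamma$ the countable–cocountable $\sigma$-field and the probability which vanishes on countable sets. For $i\in\Gamma$, let every $\sigma(z)$ be the $i$-th basis vector.

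All events have probability $0$ or $1$, so the field is lower decoupled, and its control functions are bounded. Every $\lambda(\sigma(0))$ vanishes almost surely, so $p^*(0)=0$. But $\|\mathfrak m_\Lambda\|=1$, so $s(0)=-\infty$.

### 7.2 Remaining questions

We do not know whether the exceptional point for the pressure in Theorem 3.2.1 can occur. For unbounded gaps, Theorems 3.2.1 and 3.2.2 differ by the factor $m_k^\delta$, with $\delta>0$ arbitrary. This factor does not affect the critical exponents.
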